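# Detection Limits for Alphas in Conditional Factor Models with One, Two or More Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax rate, in Euclidean norm, for detecting alphas among $N$ assets observed for $T$ periods when the betas vary over time. The $d$ factors are i.i.d. with a bounded density that is bounded away from zero near the origin. The errors are sub-Gaussian with a covariance matrix of bounded norm. The betas are deterministic and Hölder smooth of a known order $r\ge0$ in cross-sectional mean square. For time-invariant alphas, the rate takes three different forms for $d=1$, $d=2$ and $d\ge3$. When $r>0$, the rate available with constant betas is attainable if and only if $N=O(T^{4r+1})$, $N=O(T^{4r}\log^2T)$ and $N=O(T^{4r})$, respectively. With one factor, bounded betas need no smoothness at all as long as $N=O(T)$. When the alphas may vary as freely as the betas and their time averages are tested, the rate for $d\ge3$ holds for every $d$. The upper and lower bounds agree up to constants for all $N$ and all large $T$.

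*Keywords:* Alpha tests, Conditional factor model, High dimensionality, Minimax lower bound, Rough loadings

## 1 Introduction

A factor model is commonly judged by testing whether its intercepts vanish. The test of Gibbons et al. (1989) requires fewer assets than periods, and Pesaran and Yamagata (2024) removed this requirement. Both keep the betas constant. In that setting, with weakly correlated errors, an alpha vector $\delta$ can be detected once $\|\delta\|^2$ exceeds a large multiple of $\sqrt N/T$, and this order cannot be improved (Ingster and Suslina, 2003). We call it the classical rate.

Li and Yang (2011) and Ang and Kristensen (2012) modelled the coefficients as smooth functions of time, with $N$ fixed. For large $N$, Ma et al. (2020) built a sum-type test from spline residuals. Ma, Feng and Wang (2023), henceforth MFW, added a maximum-type test and combined the two. Related procedures are due to Zhang et al. (2025), to Zhao and Wang (2026) for heavy tails, and to Feng et al. (2026) for serially dependent errors.

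MFW assume Hölder smoothness of order $r>3/2$ and study their combined test at the classical rate. When the error covariance has bounded eigenvalues, their Assumption 3.2(iii) forces $N=o(T^2)$. The two 2026 papers keep $r>3/2$ and do not enlarge this range for their sum-type tests. The simulations of MFW, however, drive all betas by one latent autoregressive state, which is not smooth, and they do so with one factor and with three. This raises the question of how rough the betas can be, and how many assets can be used, before the classical rate is lost by every test. We know of no earlier lower bound for this problem that reflects the time variation.

We answer the question for i.i.d. factors with a bounded density that is bounded below near the origin, and for weakly correlated sub-Gaussian errors. The answer depends on the number of factors. Suppose, for instance, that the alphas are constant, the betas are merely bounded in cross-sectional mean square, and $N\asymp T$. Then the minimax order of $\|\delta\|^2$ is
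$$\frac{\sqrt N}{T}\quad(d=1),\qquad \frac{N}{T\log T}\quad(d=2),\qquad \frac NT\quad(d\ge3).$$
Nothing is lost in the CAPM. In a three-factor model, an alpha of size $c/\sqrt T$ in every asset can go undetected.

Beta fluctuations add little noise on dates when $f_t$ is small, and the value of such dates is governed by $\mathbb E\|f_t\|^{-2}$, which is finite only for $d\ge3$. With one factor a second obstruction appears. The inner products between beta vectors at different dates cannot all be learned, and this produces an intermediate rate, equal to $N^{3/4}T^{-r-5/4}$ up to a logarithm that we also determine. We further obtain the exact rate for the hypothesis of MFW, in which the alphas vary and only their averages are tested.

Several ingredients have precedents. Kotekal and Gao (2021) found detection rates under a known rank-one correlation, whereas here the extra covariance is unknown, has arbitrary rank and is modulated by the factors. Graham and Powell (2012) used observations with nearly degenerate regressors to remove random coefficients. Disguising a rough function as noise is a device of Wang et al. (2008). Our tests use inner products across subsamples (Kim and Ramdas, 2020), Gram matrices with deleted diagonal (Abbe et al., 2022), and a sequential one-step correction (Luedtke and van der Laan, 2016). Their analysis extends the leave-one-out argument of Mourtada and Rosasco (2022).

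Section 2 states the model and the lower bounds. Section 3 constructs tests that attain them. Section 4 discusses the scope of the results, and the Appendix contains the proofs.

We close with notation. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. The matrix $\mathrm{Off}(A)$ is $A$ with its diagonal set to zero, $\mathbf 1$ is a vector of ones, and $a\wedge b=\min(a,b)$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the parameters $r,d,K,\gamma$ introduced below.

## 2 The Lower Bounds

### 2.1 Econometric Framework

We observe excess returns $R_t\in\mathbb R^N$ and factors $f_t\in\mathbb R^d$ satisfying
$$R_t=\alpha(t/T)+\beta(t/T)f_t+e_t,\qquad t=1,\dots,T,\tag{1}$$
where $\alpha(u)\in\mathbb R^N$ and $\beta(u)\in\mathbb R^{N\times d}$ are deterministic. The vector of average alphas is $\delta=T^{-1}\sum_t\alpha(t/T)$.

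Fix $r\ge0$, $d\ge1$ and a constant $K\ge1$ large enough that Assumption 2.2 below can hold. For $r>0$ put $m=\lceil r\rceil-1$. Let $\mathcal H_r$ consist of the matrix-valued functions $A$ on $[0,1]$, with $N$ rows, such that for all $u,v$,
$$\|A(u)\|_F\le K\sqrt N,\qquad \|A^{(m)}(u)-A^{(m)}(v)\|_F\le K\sqrt N\,|u-v|^{r-m}.$$
For $r=0$, put $m=0$ and keep only the first inequality.

**Assumption 2.1.** $\alpha\in\mathcal H_r$ and $\beta\in\mathcal H_r$.

**Assumption 2.2.** The $f_t$ are i.i.d. and independent of the errors. Their density is at most $K$ everywhere and at least $1/K$ on the unit ball.

**Assumption 2.3.** $e_t=\Sigma^{1/2}z_t$ with $\|\Sigma\|\le K$. The entries $z_{it}$ are independent, with mean zero, unit variance and $\mathbb E\exp(\lambda z_{it})\le\exp(K\lambda^2/2)$ for all $\lambda$.

Assumption 2.1 asks for smoothness on average over assets. It holds, with a suitable $K$, when the individual coefficients are bounded and share a Hölder constant. Assumption 2.2 covers, for example, nondegenerate Gaussian factors with any fixed mean. The factor density, the matrix $\Sigma$ and the error distributions are unknown.

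We test $H_0:\delta=0$ against $H_1:\|\delta\|^2\ge\rho$. The minimax risk is
$$\mathcal R(\rho)=\inf_\varphi\Big\{\sup_{H_0}\mathbb E\varphi+\sup_{H_1}\mathbb E(1-\varphi)\Big\},$$
where $\varphi$ ranges over possibly randomized tests. We write $\mathcal R_V$ when the suprema are over all models satisfying Assumptions 2.1–2.3. This is the hypothesis of zero average alphas used by MFW. We write $\mathcal R_C$ when $\alpha(\cdot)$ is also required to be constant, so that $H_0$ says that the model prices every asset at every date.

### 2.2 The Detection Rates

Put
$$\Lambda=NT^{-2r},\qquad \tau=1\wedge\frac{\sqrt{NT}}{\Lambda}=1\wedge\Big(\frac{T^{4r+1}}N\Big)^{1/2},\qquad \psi_*=\frac{\sqrt N+\Lambda}{T},$$
and define
$$\psi_d=\begin{cases}\dfrac{\sqrt N}{T\sqrt{\tau\log(e/\tau)}}+\dfrac{\Lambda}{T^2},& d=1,\\[3mm] \dfrac{\sqrt N}{T}+\dfrac{\Lambda}{T\log\{1+(N\wedge T)\}},& d=2,\\[3mm] \psi_*,& d\ge3.\end{cases}\tag{2}$$

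**Theorem 2.1.** *Under Assumptions 2.1–2.3, for each $\gamma\in(0,1)$ there are $c>0$ and $T_0$, depending only on $r,d,K,\gamma$, such that for all $N\ge1$ and $T\ge T_0$,*
$$\mathcal R_C(c\psi_d)\ge1-\gamma,\qquad \mathcal R_V(c\psi_*)\ge1-\gamma.$$
*Both bounds persist if the errors are known to be $N(0,I_N)$ and the factor density is any known density satisfying Assumption 2.2.*

Section 3 shows that both bounds are sharp. For $r>0$, the classical rate is therefore attainable exactly in the following ranges.

| Alphas | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Constant | $N\lesssim T^{4r+1}$ | $N\lesssim T^{4r}\log^2T$ | $N\lesssim T^{4r}$ |
| Time-varying | $N\lesssim T^{4r}$ | $N\lesssim T^{4r}$ | $N\lesssim T^{4r}$ |

For $r=0$, the range is $N\lesssim T$ in the upper left cell and $N\lesssim1$ in the others. Apart from its logarithm, $\psi_1$ has three phases. It is of order $\sqrt N/T$ up to $N=T^{4r+1}$, of order $N^{3/4}T^{-r-5/4}$ from there up to $N=T^{4r+3}$, and of order $NT^{-2r-2}$ afterwards.

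One may instead impose the bounds in $\mathcal H_r$ on each row separately, without the factor $\sqrt N$. Theorem 2.1 then remains true, except that our lower bound for the first term of $\psi_1$ loses a factor of at most $\sqrt{\log N}$ when $T^{4r+1}<N\le T^{4r+3}$. This is shown at the end of its proof.

## 3 The Optimal Tests

### 3.1 Local Fits

Cut the sample into consecutive blocks of $q=(d+1)(m+1)+1$ dates. Write $\Theta=(\alpha,\beta)$ and $\tilde f_t=(1,f_t')'$. The first $q-1$ dates of a block are its *fitting dates*. They define a square matrix whose $j$th row is $\tilde f_t'\otimes(1,j,\dots,j^m)$, where $t$ is the $j$th fitting date.

A complete block is *regular* if $\|f_t\|\le1$ at its fitting dates and this matrix has smallest singular value at least $c_0$, the constant in Lemma 5.1. In a regular block $k$, let $\widehat\Theta_k(t)=(\widehat\alpha_k(t),\widehat\beta_k(t))$ be the matrix polynomial of degree at most $m$ that solves $R_t=\widehat\Theta_k(t)\tilde f_t$ at the fitting dates. Any statistic below that is undefined is set to zero.

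### 3.2 Constant Alphas

Let $g_k=f_{kq}$ be the factor at the last date of block $k$. The block is *active* if it is regular and $\|g_k\|\le1$. For active blocks define
$$x_k=R_{kq}-\widehat\beta_k(kq)g_k.$$
Assign the active blocks independently and uniformly to three sets $\mathsf P,\mathsf A,\mathsf B$.

Let $J_*$ be the largest integer with $2^{dJ_*}\le c_1T$, for a small constant $c_1$. For $0\le j\le J_*$, regress $x_k$ on $(1,g_k')$ by least squares over those $k\in\mathsf A$ with $2^{-j-1}<\|g_k\|\le2^{-j}$. Call the intercept $Y_j^{\mathsf A}\in\mathbb R^N$, and define $Y_j^{\mathsf B}$ in the same way. As $j$ grows, these estimators use fewer dates, but each date carries less beta noise. The basic statistic is
$$U_0=(Y_0^{\mathsf A})'Y_0^{\mathsf B}.$$

For $d\le2$, we use large $j$ in the directions where the betas fluctuate most. These directions are learned from $\mathsf P$. Let $X$ have columns $x_k$, $k\in\mathsf P$. For a large constant $C_0\ge1$, put
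$$G=\mathrm{Off}(X'X),\quad H_\mu=X(G+\mu I)^{-1}X',\quad Q_\mu=I_N-H_\mu,\quad \mu_0=C_0(\Lambda+\sqrt{NT}+T).$$

*One factor.* Let $J=\lfloor\log_2(1/\tau)\rfloor\wedge(J_*-1)$, $L=J_*-J$ and $\mu_l=4^l\mu_0$. Put $D_l=H_{\mu_{l-1}}-H_{\mu_l}$ for $1\le l<L$, and $D_L=H_{\mu_{L-1}}$. Define
$$U_1=\frac1{J+1}\sum_{j=0}^J(Y_j^{\mathsf A})'Q_{\mu_0}Y_{J-j}^{\mathsf B}+\sum_{l=1}^L(Y_{J+l}^{\mathsf A})'D_lY_{J+l}^{\mathsf B}.\tag{3}$$
The first sum pairs dates whose factors have a *product* of order $2^{-J}$. Averaging along this hyperbola yields the logarithm in $\psi_1$.

*Two factors.* Let $J=\max\{1,\lfloor\frac15\log_2(N\wedge T)\rfloor\}$ and $\mu=\mu_0+T(\Lambda+\sqrt N)/J^2$. With $\bar Y=J^{-1}\sum_{j=1}^JY_j$ in each of $\mathsf A$ and $\mathsf B$, define
$$U_2=(Y_0^{\mathsf A})'Q_\mu Y_0^{\mathsf B}+(\bar Y^{\mathsf A})'H_\mu\bar Y^{\mathsf B}.\tag{4}$$

For $d\ge3$, set $U_d=U_0$.

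**Theorem 3.1.** *Suppose Assumptions 2.1–2.3 hold and the alphas are constant. For each $\gamma\in(0,1)$ there are constants $c_1,C_0,C_1,T_0$, depending only on $r,d,K,\gamma$, with the following property. For all $N\ge1$ and $T\ge T_0$, the test that rejects when $U_0>C_1\psi_*$ or $U_d>C_1\psi_d$ has risk at most $\gamma$ at $\rho=2C_1\psi_d$. In particular, $\mathcal R_C(2C_1\psi_d)\le\gamma$.*

### 3.3 Time-varying Alphas

Now assign all blocks, including an incomplete last one, independently and uniformly to $\mathsf A$ or $\mathsf B$. Call the regular blocks in $\mathsf A$ *anchors*. For each date $t$, put $\widehat\Theta_t=\widehat\Theta_k(t)$, where $k$ is the last anchor strictly before the block of $t$. If there is no such anchor, use the first one.

Let $I_t$ indicate that the block of $t$ is in $\mathsf A$ and $\|f_t\|\le1$. With $\widehat S=T^{-1}\sum_tI_t\tilde f_t\tilde f_t'$ and $\iota=(1,0,\dots,0)'$, define
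$$\widehat\delta^{\mathsf A}=\frac1T\sum_{t=1}^T\Big\{\widehat\Theta_t+I_t(R_t-\widehat\Theta_t\tilde f_t)\tilde f_t'\widehat S^{-1}\Big\}\iota.\tag{5}$$
Define $\widehat\delta^{\mathsf B}$ by exchanging the two labels.

**Theorem 3.2.** *Suppose Assumptions 2.1–2.3 hold. For each $\gamma\in(0,1)$ there are $C_1,T_0$, depending only on $r,d,K,\gamma$, such that for all $N\ge1$ and $T\ge T_0$, the test that rejects when $(\widehat\delta^{\mathsf A})'\widehat\delta^{\mathsf B}>C_1\psi_*$ has risk at most $\gamma$ at $\rho=2C_1\psi_*$. In particular, $\mathcal R_V(2C_1\psi_*)\le\gamma$.*

## 4 Conclusion

Under Assumptions 2.1–2.3, the conditions $r>3/2$ and $N=o(T^2)$ are far from necessary for detection at the classical rate. When $N\asymp T$, the hypothesis of zero average alphas requires exactly $r\ge1/4$. With constant alphas, the same is required for $d\ge2$, and no smoothness is required for $d=1$.

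These results concern rates. Our tests use $r$ and $K$ and have conservative critical values, whereas the earlier tests come with limiting null distributions. Our upper bounds also rely on serially independent factors, while MFW allow mixing. We have not treated calibration, adaptation to $r$, or the gains available under sparse alternatives.

## 5 Appendix

### 5.1 Proof of Theorem 2.1

Take $e_t\sim N(0,I_N)$ and fix the factor density. In each step we choose two priors, independent of the factors, that lie in $H_0$ and $H_1$ with probability $1-o(1)$ as $T\to\infty$, uniformly in $N$. The risk is then at least $1-\mathbb E\,\mathrm{TV}-o(1)$, where $\mathrm{TV}$ is the total variation distance between the two mixtures given the factors.

It suffices to treat each summand of the rate separately. Throughout, $\epsilon>0$ is small and the other constants do not depend on it.

Let $\kappa=cT^{-r}$ with $c$ small. Any array with $\max_t\|A_t\|_F\le2\kappa\sqrt N$ is interpolated by $A(u)=\sum_tA_th(Tu-t)$, where $h$ is a fixed smooth function supported in $(-1/2,1/2)$ with $h(0)=1$. This function satisfies the bounds of $\mathcal H_r$ with $K/2$ in place of $K$. We may therefore specify the coefficients date by date.

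**Step 1.** *The term $\sqrt N/T$.* Take $\beta=0$. Compare $\alpha=0$ with $\alpha_i=\pm a$, using independent uniform signs. The chi-square divergence is
$$\cosh(Ta^2)^N-1\le\exp(NT^2a^4/2)-1,$$
which is small when $Na^2=\epsilon\sqrt N/T$.

**Step 2.** *The terms proportional to $\Lambda$ in (2).* Give every asset the beta vector $\kappa u_t$ at date $t$, where the $u_t\in\mathbb R^d$ are i.i.d. with the density in Lemma 5.2(i). Compare $\alpha=0$ with $\alpha=a\mathbf 1$, and put $b=a/\kappa$. Then $\|\delta\|^2\asymp b^2\Lambda$.

At date $t$, the alternative arises from the null by shifting $e_t$ by $a\mathbf 1$. It also arises by shifting $u_t$ by $bf_t/\|f_t\|^2$. Lemma 5.2(i) thus gives
$$(\mathbb E\,\mathrm{TV})^2\le CT\,\mathbb E\min\{1,\ Nb^2,\ b^2\|f_1\|^{-2}\}.$$
The factor density is bounded. Integration in polar coordinates bounds the last expectation by
$$Cb\quad(d=1),\qquad Cb^2\log\{e+(N\wedge b^{-2})\}\quad(d=2),\qquad Cb^2\quad(d\ge3).$$
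Choose $b^2=\epsilon/T^2$, $b^2=\epsilon/[T\log\{1+(N\wedge T)\}]$ and $b^2=\epsilon/T$, respectively. In each case the bound on $\mathbb E\,\mathrm{TV}$ tends to zero with $\epsilon$, uniformly in $N$ and $T$.

**Step 3.** *The first term of $\psi_1$.* If $\tau=1$, Step 1 applies. If $\tau<1/T$, then $\Lambda/T^2=\sqrt N/(\tau T^{3/2})$ is the larger term, and Step 2 applies. So assume $1/T\le\tau<1$, which implies $N>T$.

Let $W$ be a symmetric $T\times T$ matrix with zero diagonal and independent $N(0,1/(100T))$ entries above the diagonal. Then $\|W\|\to1/5$ in probability (Bai and Yin, 1988). Given $W$ with $\|W\|\le1/2$, draw the $N$ beta paths independently from $N(0,\kappa^2(I_T+W))$. If $\|W\|>1/2$, set them to zero. Under the null take $\alpha=0$. Under the alternative, draw the $\alpha_i$ independently from $N(0,a^2)$, where
$$NT^2a^4\,\tau\log(e/\tau)=\epsilon.$$
By chi-square tail bounds, outside an event of probability $CTe^{-cN}$ we have $\max_t\sum_i\beta_{it}^2\le4\kappa^2N$ and, under the alternative, $Na^2/2\le\|\alpha\|^2\le2Na^2$. The priors are thus admissible, and $Na^2$ has the required order.

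Let $F=\mathrm{Diag}(f_1,\dots,f_T)$ and $\Omega(W)=I_T+\kappa^2F(I_T+W)F$. Given the factors and $W$ with $\|W\|\le1/2$, the $N$ return series are independent centered Gaussian vectors. Their covariance is $\Omega(W)$ under the null and $\Omega(W)+a^2\mathbf 1\mathbf 1'$ under the alternative. Define
$$\Delta_{ts}=\frac{a^2}{\kappa^2f_tf_s}1\{t\ne s,\ |f_tf_s|>\tau\},\qquad E_{ts}=a^2\,1\{t=s\text{ or }|f_tf_s|\le\tau\}.$$
Then
$$\Omega(W)+a^2\mathbf 1\mathbf 1'=\Omega(W+\Delta)+E.$$

We first compare the alternative at $W$ with the null at $W+\Delta$. If $\|W\|\le1/4$ and $\|\Delta\|\le1/4$, both covariance matrices dominate $I_T$. By Lemma 5.2(ii), the distance is then at most $\sqrt N\|E\|_F$. Next, the laws of $W+\Delta$ and $W$ differ by a Gaussian shift, so their distance is at most $C\sqrt T\|\Delta\|_F$. Since $1\{\|\Delta\|>1/4\}\le4\|\Delta\|_F$,
$$\mathrm{TV}\le\mathbb P(\|W\|>1/4)+\sqrt N\|E\|_F+C\sqrt T\|\Delta\|_F.\tag{A.1}$$

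For $t\ne s$ and $0<x\le1$, the bounded density gives $\mathbb P(|f_tf_s|\le x)\le Cx\log(e/x)$. Hence
$$\mathbb E\big[(f_tf_s)^{-2}1\{|f_tf_s|>\tau\}\big]\le\int_\tau^\infty2x^{-3}\,\mathbb P(|f_tf_s|\le x)\,dx\le C\tau^{-1}\log(e/\tau).$$
Using $T/\kappa^4\asymp N\tau^2$ and $\tau\ge1/T$, we obtain
$$\mathbb E\big(N\|E\|_F^2+T\|\Delta\|_F^2\big)\le CNa^4\{T+T^2\tau\log(e/\tau)\}\le C\epsilon.$$
So (A.1) gives $\mathbb E\,\mathrm{TV}\le C\sqrt\epsilon+o(1)$. This proves the bound for $\mathcal R_C$.

**Step 4.** *Time-varying alphas.* In view of Step 1, only the term $\Lambda/T$ remains. Partition the dates into groups of sizes $n\in\{3,4,5\}$. Independently in each group, draw $(v,u)$ from the density of Lemma 5.2(i) on the space
$$\{v\in\mathbb R^n:\textstyle\sum_tv_t=0\}\times\mathbb R^{nd}.$$
Give every asset the beta $\kappa u_t$. Give it the alpha $\kappa v_t$ under the null and $\kappa(v_t+b)$ under the alternative. Then $\delta=0$ and $\delta=\kappa b\mathbf 1$, respectively.

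Let $s^2=\sum_t\|f_t\|^2$, summed over the group. The alternative arises from the null by the shifts
$$u_t\mapsto u_t+nbf_t/s^2,\qquad v_t\mapsto v_t+b(1-n\|f_t\|^2/s^2),$$
which preserve $\sum_tv_t=0$. Their total squared length is at most $Cb^2(1+s^{-2})$, and $\mathbb Es^{-2}\le C$ because $nd\ge3$. Hence $(\mathbb E\,\mathrm{TV})^2\le CTb^2$. Taking $b^2=\epsilon/T$ completes the proof. $\square$

*Bounds imposed row by row.* The priors in Steps 1, 2 and 4 already satisfy such bounds. In Step 3, if $\tau\log N\le1$, replace $\kappa$ by $c\kappa/\sqrt{\log N}$ and $\tau$ by $\tau\log N$. The relation $T/\kappa^4\asymp N\tau^2$ is preserved, and a Gaussian union bound shows that all rows are admissible with probability $1-o(1)$. If $\tau\log N>1$, use Step 1. Either way the loss is at most $\sqrt{\log N}$.

### 5.2 Proof of Theorem 3.1

Let $\mathcal F$ be generated by the factors at all fitting dates and by the set of active blocks. Given $\mathcal F$, the active blocks are independent, and their $g_k$ are i.i.d. with a density between $c$ and $C$ on the unit ball. By Lemma 5.1,
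$$x_k=\delta+b_kg_k+\varepsilon_k,\qquad\|b_k\|_F^2\le C\Lambda,$$
where $b_k\in\mathbb R^{N\times d}$ is $\mathcal F$-measurable. Here $\varepsilon_k$ is a linear combination of the errors in block $k$, with bounded scalar coefficients that depend only on the factors in that block. Put
$$\Gamma=T^{-1}\sum_{k\in\mathsf A\cup\mathsf B}b_kb_k',\qquad\|D\|_\Gamma=\|\Gamma^{1/2}D\Gamma^{1/2}\|_F.$$
Then $\|\Gamma\|_F\le\mathrm{Tr}(\Gamma)\le C\Lambda$.

**Step 1.** *A variance bound, and the case $d\ge3$.* Let $\mathcal E$ be the event that, in each of $\mathsf A$ and $\mathsf B$ and for all $j\le J_*$,
$$\sum_{k:\ 2^{-j-1}<\|g_k\|\le2^{-j}}(1,2^jg_k')'(1,2^jg_k')\succeq c\,2^{-jd}T\,I.$$
With probability $1-o(1)$, the number of active blocks is of order $T$. In that case, given $\mathcal F$, the mean of each displayed matrix has smallest eigenvalue of order $2^{-jd}T$. Its mean squared Frobenius deviation is at most $C2^{-jd}T$. Chebyshev's inequality and a geometric sum give $\mathbb P(\mathcal E^c)\le Cc_1+o(1)$, with $C$ independent of $c_1$. Fix $c_1$ so that $\mathbb P(\mathcal E^c)\le\gamma/8$ for large $T$.

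Let $\mathcal G$ be generated by $\mathcal F$, the labels, $X$, and the *unordered* sets $\{g_k:k\in\mathsf A\}$ and $\{g_k:k\in\mathsf B\}$. Then $\mathcal E\in\mathcal G$. Given $\mathcal G$, the data in $\mathsf A$ and $\mathsf B$ are independent, and within each set the factor values are uniformly permuted among the blocks.

On $\mathcal E$, write $Y_j=\sum_kw_{jk}x_k$ in either set. Each weight is a $\mathcal G$-measurable function of $g_k$, and
$$\sum_kw_{jk}=1,\qquad\sum_kw_{jk}g_k=0,\qquad\sum_kw_{jk}^2\le C2^{jd}/T.$$
Different $j$ use disjoint blocks. For fixed vectors $v_j$, apply Lemma 5.2(iii) to $\sum_{j,k}w_{jk}v_j'b_kg_k$. Its conditional mean is zero, and its conditional variance is at most $CT^{-1}\sum_j2^{jd}4^{-j}v_j'\Gamma v_j$. Given all factors, the $\varepsilon_k$ are independent and centered, with covariance $\preceq CI$.

It follows that $\mathbb E(Y_j\mid\mathcal G)=\delta$. Moreover, the conditional covariance of the stacked vector $(Y_j)_j$ is dominated by the block diagonal matrix with blocks
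$$V_j=CT^{-1}2^{jd}(4^{-j}\Gamma+I).$$
Let $U=\sum_{i,j}(Y_i^{\mathsf A})'D_{ij}Y_j^{\mathsf B}$ with symmetric $\mathcal G$-measurable $D_{ij}$. Its bilinear part and its two linear parts are uncorrelated. Thus, on $\mathcal E$,
$$\mathrm{Var}(U\mid\mathcal G)\le\sum_{i,j}\mathrm{Tr}(D_{ij}V_iD_{ij}V_j)+\sum_i\Big\|V_i^{1/2}\sum_jD_{ij}\delta\Big\|^2+\sum_j\Big\|V_j^{1/2}\sum_iD_{ij}\delta\Big\|^2.\tag{B.1}$$
For $U_0,U_1$ and $U_2$, the matrices $D_{ij}$ sum to $I$. Each therefore has conditional mean $\|\delta\|^2$.

Since $\|V_0\|_F\lesssim\psi_*$, we have $\mathrm{Var}(U_0\mid\mathcal G)\lesssim\psi_*^2+\psi_*\|\delta\|^2$. Chebyshev's inequality proves the theorem for $d\ge3$.

For any $d$, the same bound controls false rejections by $U_0$. For large $T$, it also gives the required power when $\|\delta\|^2>T\psi_*$. From now on we may thus assume
$$\|\delta\|^2\le\Lambda_1:=\Lambda+\sqrt N\le2N.$$

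**Step 2.** *Control of the Gram matrix.* All probabilities and expectations in Steps 2–5 are conditional on $\mathcal F$. Let $\Pi$ be the orthogonal projection onto the span of $\delta$ and the columns of all the $b_k$. Its rank is at most $dT+1$.

For a set $S$ of active blocks, let $X_S$ have columns $x_k$, $k\in S$. Call $S$ *good* if
$$\|\mathrm{Off}(X_S'X_S)-X_S'\Pi X_S\|\le\mu_0/2,\qquad\max_{k\in S}\|x_k\|^2\le C_0N+\mu_0.$$
Subsets of a good set are good. With $y=T+NT^{-4r}$, we claim that for large $C_0$,
$$\mathbb P(\text{the set of all active blocks is not good})\le e^{-y}.\tag{B.2}$$

The matrix in the first condition has diagonal entries $-\|\Pi x_k\|^2$ and off-diagonal entries $\varepsilon_k'(I-\Pi)\varepsilon_l$. Condition on all factors, and take a unit vector $u$. Then $\sum_{k\ne l}u_ku_l\varepsilon_k'(I-\Pi)\varepsilon_l$ is a centered quadratic form in independent sub-Gaussian variables. Its matrix is
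$$\mathrm{Off}(uu')\otimes\Sigma^{1/2}(I-\Pi)\Sigma^{1/2},$$
which has operator norm at most $K$ and Frobenius norm at most $K\sqrt N$.

Apply Lemma 5.2(iv), with $x=10y$, over a $1/4$-net of the sphere with at most $9^T$ points. Apply it also to each $\|\Pi\varepsilon_k\|^2$ and $\|\varepsilon_k\|^2$. With probability at least $1-e^{-y}$, the off-diagonal part has norm at most $C(\sqrt{Ny}+y)$, and
$$\max_k\|\Pi x_k\|^2\le C(\Lambda_1+y),\qquad\max_k\|x_k\|^2\le C(N+y).$$
Since $\sqrt{Ny}+y+\Lambda_1\lesssim\Lambda+\sqrt{NT}+T$, this proves (B.2). Note also that $y\ge N^{1/(4r+1)}$, so $N^4e^{-y/2}\le C$.

Suppose $\mathsf P$ is good and $\mu\ge\mu_0$, and write $M=(G+\mu I)^{-1}$. Then
$$G+\mu I\succeq X'\Pi X+(\mu/2)I.$$
Hence $\|M\|\le2/\mu$, and $H_\mu$ is positive semidefinite and decreasing in $\mu$. Also,
$$\Pi H_\mu\Pi\preceq\Pi,\qquad\|H_\mu\|=\|M^{1/2}X'XM^{1/2}\|\le1+\frac2\mu\max_{k\in\mathsf P}\|x_k\|^2\lesssim1+\frac N{\mu_0}.\tag{B.3}$$
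As $\delta$ and the range of $\Gamma$ lie in the range of $\Pi$, we obtain
$$\delta'H_\mu\delta\le\|\delta\|^2,\qquad\|H_\mu\|_\Gamma\lesssim\Lambda,\qquad\|Q_\mu\delta\|^2\lesssim(1+N/\mu_0)\|\delta\|^2.\tag{B.4}$$

**Step 3.** *Moments of $H_\mu$ and $Q_\mu$.* Let $\chi$ indicate that $\mathsf P$ is good, and write $\mathbb E^*Z=\mathbb E(\chi Z)$. Let $G^0$ be the version of $G$ with all $\varepsilon_k$ set to zero, and let $\omega_i$ be its eigenvalues. Since $G^0$ is a Gram matrix minus its diagonal, $\sum_i|\omega_i|\lesssim T\Lambda_1$. The function $\phi(\mu)=\mathbb E\sum_i\{1\wedge(\omega_i/\mu)^2\}$ therefore satisfies
$$\phi(\mu)\lesssim T\Lambda_1/\mu,\qquad\sum_{l\ge0}\mu_l\phi(\mu_l)\lesssim T\Lambda_1.\tag{B.5}$$
We show that, for $\mu\ge\mu_0$,
$$\mathbb E^*\|H_\mu\|_F^2\lesssim\phi(\mu)+NT(N+T)/\mu^2\lesssim N,\tag{B.6}$$
$$\mathbb E^*\|Q_\mu\|_\Gamma^2\lesssim(\mu/T)^2\phi(\mu)+N+\Lambda^2/T,\tag{B.7}$$
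$$\mathbb E^*\mathrm{Tr}(Q_\mu\Gamma Q_\mu)\lesssim N,\qquad\mathbb E^*\delta'Q_\mu\Gamma Q_\mu\delta\lesssim(\mu/T)\|\delta\|^2.\tag{B.8}$$

When $\mathsf P$ is good, the eigenvalues $\lambda_i$ of $G$ are at least $-\mu/2$. So $\|GM\|_F^2\le4\sum_i\{1\wedge(\lambda_i/\mu)^2\}$. Each entry of $G-G^0$ has second moment at most $CN$. Lemma 5.2(v) now gives
$$\mathbb E^*\|GM\|_F^2\lesssim\phi(\mu)+NT^2/\mu^2.\tag{B.9}$$
Furthermore,
$$\|H_\mu\|_F=\|M^{1/2}X'XM^{1/2}\|_F\le\|GM\|_F+\frac2\mu\Big(\sum_{k\in\mathsf P}\|x_k\|^4\Big)^{1/2}.$$
As $\mathbb E\|x_k\|^4\lesssim N^2$, the first bound in (B.6) follows. The second uses (B.5) and $\mu\ge T+\sqrt{NT}$.

For (B.7), drop the subscript $\mu$ and write
$$\|Q\|_\Gamma^2=T^{-2}\sum_{k,l\notin\mathsf P}\|b_k'Qb_l\|_F^2.$$
By (B.3), the terms with $k=l$ contribute at most $C\Lambda^2/T$.

For $k\ne l$, let $Q^{kl}$ and $\chi^{kl}$ be computed from $\mathsf P\setminus\{k,l\}$. They do not depend on $x_k$, $x_l$ or the labels of $k$ and $l$. Also, $\mathbb Ex_kx_k'\succeq b_k\mathrm{Cov}(g_k)b_k'\succeq cb_kb_k'$. Therefore
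$$\mathbb E^*\big[1\{k,l\notin\mathsf P\}\|b_k'Qb_l\|_F^2\big]\lesssim\mathbb E\big[\chi^{kl}(x_k'Q^{kl}x_l)^2\big]=9\,\mathbb E\big[1\{k,l\in\mathsf P\}\chi^{kl}(x_k'Q^{kl}x_l)^2\big].$$
Replacing $\chi^{kl}$ by $\chi$ in the last expectation costs at most $CN^4e^{-y/2}\le C$. This follows from (B.2), from (B.3) applied to the smaller set, and from the Cauchy–Schwarz inequality.

Now let $\mathsf P$ be good and contain $k$ and $l$. Let $\Xi$ be the $2\times2$ Schur complement of $G+\mu I$ on these two indices. It is positive definite, its diagonal entries are at most $\mu$, and its off-diagonal entry is $x_k'Q^{kl}x_l$. Its inverse is the corresponding submatrix of $M$. Hence
$$|x_k'Q^{kl}x_l|=\det(\Xi)\,|M_{kl}|\le\mu^2|M_{kl}|.$$
Finally,
$$\sum_{k\ne l}\mu^4M_{kl}^2\le\mu^2\|I-\mu M\|_F^2=\mu^2\|GM\|_F^2.$$
Together with (B.9), this proves (B.7).

For (B.8), remove a single index $k$. Block inversion shows that $Q^kx_k$ is the $k$th column of $XM$ multiplied by a scalar Schur complement in $(0,\mu]$. The same exchange of labels gives, for every fixed $v$,
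$$\mathbb E^*v'Q\Gamma Qv\lesssim T^{-1}\mu^2\,\mathbb E^*\|MX'v\|^2+\|v\|^2.$$
Sum this over an orthonormal basis and use $\mu^2\|MX'\|_F^2\le4\|X\|_F^2$ to get the first bound. For the second, take $v=\delta$ and use $\|MX'\delta\|^2\le2\delta'H_\mu\delta/\mu\le2\|\delta\|^2/\mu$.

We also record that $\mathbb E^*\|Q_\mu\|_F^2\lesssim N$ by (B.6), and that
$$\mu_0\Lambda_1/T\lesssim N+\Lambda^2/T\le2N/\tau^2.\tag{B.10}$$

**Step 4.** *One factor.* Here $V_j=CT^{-1}(2^{-j}\Gamma+2^jI)$. Put $\theta=\tau^2\mu_0/T$. Considering $\tau=1$ and $\tau<1$ separately gives $\tau\mu_0\asymp T+\sqrt{NT}$. We also have $\tau\ge1\wedge\sqrt{T/N}$ and $\tau\Lambda_1\le2\sqrt{NT}$. Consequently,
$$\theta\gtrsim1,\qquad\theta\Lambda_1\lesssim N,\qquad\tau^{-1}(1+N/\mu_0)\lesssim\sqrt N.\tag{B.11}$$
We apply (B.1) separately to the two sums in (3). Note that $2^J\le1/\tau$ and $\psi_1\ge\sqrt N/T$.

For the first sum, write $Q=Q_{\mu_0}$. The trace part of (B.1) is at most
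$$\frac{C}{T^2(J+1)}\Big\{2^{-J}\|Q\|_\Gamma^2+2^J\,\mathrm{Tr}(Q\Gamma Q)+2^J\|Q\|_F^2\Big\}.$$
By (B.5)–(B.8) and (B.10), its $\mathbb E^*$-expectation is at most
$$\frac{C\,2^{-J}N}{T^2\tau^2(J+1)}.$$
If $J=\lfloor\log_2(1/\tau)\rfloor$, this is of order $N/\{T^2\tau\log(e/\tau)\}$. Otherwise $\tau<1$ and $2^{-J}\lesssim1/T$, so it is at most $C\Lambda^2/T^4$. In both cases it is at most $C\psi_1^2$.

By (B.4), (B.8) and (B.11), the linear parts have expectation at most
$$CT^{-1}\{\mu_0/T+2^J(1+N/\mu_0)\}\|\delta\|^2\lesssim\psi_1\|\delta\|^2.$$

For the second sum, $0\preceq D_l\preceq H_{\mu_{l-1}}$. Its trace terms satisfy
$$\nu_l:=\|D_l^{1/2}V_{J+l}D_l^{1/2}\|_F^2\lesssim T^{-2}\big\{4^{-J-l}\|D_l\|_\Gamma^2+4^{J+l}\|H_{\mu_{l-1}}\|_F^2\big\}.$$
Since $4^{J+l}\le\mu_l/(\theta T)$, the bounds (B.5), (B.6) and (B.11) give
$$\sum_{l=1}^L4^{J+l}\,\mathbb E^*\|H_{\mu_{l-1}}\|_F^2\lesssim\frac{\Lambda_1}\theta+\frac{NT(N+T)}{(\tau\mu_0)^2}\lesssim N.$$
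If $1\le l<L$, then $J=\lfloor\log_2(1/\tau)\rfloor$, so $4^{-J-l}\le4\theta T/\mu_l$. Also $D_l=Q_{\mu_l}-Q_{\mu_{l-1}}$. Thus (B.5), (B.7), (B.10) and (B.11) give
$$\sum_{l<L}4^{-J-l}\,\mathbb E^*\|D_l\|_\Gamma^2\lesssim\theta\Lambda_1+\tau^2(N+\Lambda^2/T)\lesssim N.$$
For $l=L$, (B.4) gives $4^{-J_*}\|D_L\|_\Gamma^2\lesssim\Lambda^2/T^2$. Altogether,
$$\mathbb E^*\sum_l\nu_l\lesssim N/T^2+\Lambda^2/T^4\lesssim\psi_1^2.$$

The linear parts of the second sum satisfy
$$\sum_l\delta'D_lV_{J+l}D_l\delta\le\sum_l\nu_l^{1/2}\,\delta'D_l\delta\le\Big(\sum_l\nu_l\Big)^{1/2}\|\delta\|^2,\tag{B.12}$$
because $\sum_lD_l=H_{\mu_0}$. We have proved, for $d=1$,
$$\mathbb E^*\big[1_{\mathcal E}\,\mathrm{Var}(U_d\mid\mathcal G)\big]\lesssim\psi_d^2+\psi_d\|\delta\|^2.\tag{B.13}$$

**Step 5.** *Two factors.* Now $V_j=CT^{-1}(\Gamma+4^jI)$ and $\mu=\mu_0+T\Lambda_1/J^2$. We have $J\asymp\log\{1+(N\wedge T)\}$ and $16^JJ^2\lesssim N\wedge T$. Also, $J\le J_*$ for large $T$.

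For the first term of (4), Step 3 bounds the expected trace part by
$$CT^{-2}(N+\Lambda^2/T+\Lambda_1^2/J^2)\lesssim\psi_2^2.$$
The expected linear parts are at most $CT^{-1}(\mu/T+1+N/\mu_0)\|\delta\|^2\lesssim\psi_2\|\delta\|^2$.

For the second term, put $\bar V=J^{-2}\sum_{j=1}^JV_j\preceq C(TJ)^{-1}(\Gamma+4^JI)$. By (B.5) and (B.6), $\mathbb E^*\|H_\mu\|_F^2\lesssim J^4(1+N/T)$. The expected trace part is thus
$$\mathbb E^*\|H_\mu^{1/2}\bar VH_\mu^{1/2}\|_F^2\lesssim\frac{\Lambda^2+16^JJ^4(1+N/T)}{T^2J^2}\lesssim\psi_2^2,$$
where we used $(N\wedge T)(1+N/T)\le2N$. The linear parts are bounded as in (B.12). Hence (B.13) also holds for $d=2$.

**Step 6.** *The error probabilities.* The event $\mathcal E\cap\{\chi=1\}$ belongs to $\mathcal G$ and has probability at least $1-\gamma/8-e^{-T}$. Apply Chebyshev's inequality on this event, using (B.13). Under $H_0$, the event that $U_d>C_1\psi_d$ contributes at most $C/C_1^2$. When $2C_1\psi_d\le\|\delta\|^2\le\Lambda_1$, the event that $U_d\le C_1\psi_d$ contributes at most $C/C_1$. Together with the bounds for $U_0$ in Step 1, this proves the theorem on choosing first $C_1$ and then $T_0$ large. $\square$

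### 5.3 Proof of Theorem 3.2

All $O_p$ bounds are uniform in $N$ and over the model class. By Lemma 5.1, complete blocks are anchors independently with probability at least $c$. We ignore the exponentially unlikely event that there is no anchor.

Let $n_t$ be one plus the distance, in blocks, between $t$ and the anchor used for it. Then $\mathbb P(n_t>x)\le Ce^{-cx}$. Also, $S=\mathbb E\widehat S\succeq cI$ and $\|\widehat S-S\|=O_p(T^{-1/2})$.

**Step 1.** *The conditional bias.* Let $\Delta_t$ be $\Theta(t/T)$ minus the mean of $\widehat\Theta_t$ given the factors and labels. Lemma 5.1 gives $\|\Delta_t\|_F\le Cn_t^r\sqrt\Lambda$. By (5), the conditional bias of $\widehat\delta^{\mathsf A}$ is
$$\eta^{\mathsf A}=\frac1T\sum_t\Delta_t\big\{(I_t\tilde f_t\tilde f_t'-S)+(S-\widehat S)\big\}\widehat S^{-1}\iota.$$

After the first anchor, $\Delta_t$ is determined by earlier blocks. The matrix $I_t\tilde f_t\tilde f_t'-S$ is bounded, centered and independent of those blocks. So the block sums of $\Delta_t(I_t\tilde f_t\tilde f_t'-S)$ over these dates are martingale differences, and their total has Frobenius norm $O_p(\sqrt{T\Lambda})$.

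The dates up to and including the first anchor add $O_p(\sqrt\Lambda)$ to this total. In addition, $T^{-1}\sum_t\|\Delta_t\|_F=O_p(\sqrt\Lambda)$. Hence $\|\eta^{\mathsf A}\|^2=O_p(\Lambda/T)$.

**Step 2.** *The noise.* We have $\widehat\delta^{\mathsf A}=\sum_sw_sR_s$. The scalar weights depend only on the factors and labels, and they vanish outside the blocks in $\mathsf A$. When $\widehat S\succeq S/2$, Lemma 5.1 gives
$$|w_s|\le CT^{-1}\Big(1+\sum\nolimits_t'n_t^m\Big),$$
where the primed sum runs over the dates whose anchor contains $s$. Each value of $n_t$ occurs at most $2q$ times in this sum. By the Cauchy–Schwarz inequality, its square is at most $C\sum_t'n_t^{2m+2}$. Thus
$$\sum_sw_s^2\le CT^{-2}\sum_tn_t^{2m+2}=O_p(1/T).$$

The same bounds hold for $\mathsf B$. Given the factors and labels, the noise vectors $\widehat\delta^{\mathsf A}-\delta-\eta^{\mathsf A}$ and $\widehat\delta^{\mathsf B}-\delta-\eta^{\mathsf B}$ are independent and centered. Their covariance matrices have norm $O_p(1/T)$, so their inner product is $O_p(\sqrt N/T)$. Expanding the product gives
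$$(\widehat\delta^{\mathsf A})'\widehat\delta^{\mathsf B}=\|\delta\|^2+O_p\big(\psi_*+\|\delta\|\sqrt{\psi_*}\big).$$
The theorem follows on taking $C_1$ large. $\square$

### 5.4 Some Useful Facts

**Lemma 5.1.** *Under Assumptions 2.1–2.3, there is $c_0>0$ such that each complete block is regular with probability at least $c$. Let $k$ be regular, and let $t$ lie at most $n\ge1$ blocks from it. Then $\widehat\Theta_k(t)=\sum_sR_sv_{ts}'$, where $s$ runs over the fitting dates of $k$ and the vectors $v_{ts}$ depend only on the factors at those dates. Moreover,*
$$\|v_{ts}\|\le Cn^m,\qquad\big\|\mathbb E\{\widehat\Theta_k(t)\mid f_1,\dots,f_T\}-\Theta(t/T)\big\|_F\le Cn^r\sqrt\Lambda.$$

*Proof.* Split the fitting dates into $d+1$ groups of size $m+1$. Set the factor to zero on the first group, and to half the $a$th coordinate vector on group $a+1$. The design matrix is then block triangular with Vandermonde diagonal blocks, hence invertible. Continuity and Assumption 2.2 give the first claim.

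The representation and the bound on $v_{ts}$ follow by inverting the design matrix. Subtract from $\Theta$ its Taylor polynomial of degree $m$ at the start of the block. The fit reproduces this polynomial exactly. The remainder has Frobenius norm at most $C\sqrt\Lambda$ at the fitting dates and at most $Cn^r\sqrt\Lambda$ at $t$. Since $m\le r$, the last bound follows. $\square$

**Lemma 5.2.**

*(i) On a Euclidean space of fixed dimension, fix a density whose square root is smooth and supported in the unit ball. Its squared Hellinger distance from its translate by $v$ is at most $C\|v\|^2$. For the standard Gaussian density, the same holds with an absolute constant in every dimension. Squared Hellinger distance is at most 2, is subadditive over products, does not increase under Markov kernels, and is at least the squared total variation distance.*

*(ii) If $A,B\succeq I$, the total variation distance between $N(0,A)^{\otimes N}$ and $N(0,B)^{\otimes N}$ is at most $\sqrt N\|A-B\|_F$.*

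*(iii) Let $\pi$ be a uniform permutation of $n\ge2$ elements, and let $\sum_la_{kl}=0$ for every $k$. Then $\sum_ka_{k\pi(k)}$ has mean zero and variance at most $(n-1)^{-1}\sum_{k,l}a_{kl}^2$.*

*(iv) Let $z$ have independent centered entries with bounded sub-Gaussian norms. For $x>0$, with probability at least $1-2e^{-x}$,*
$$|z'Az-\mathbb Ez'Az|\le C(\|A\|_F\sqrt x+\|A\|x).$$

*(v) The ordered eigenvalues of symmetric matrices satisfy $\sum_i\{\lambda_i(A)-\lambda_i(B)\}^2\le\|A-B\|_F^2$.*

*Proof.* The translation bounds in (i) follow by integrating the directional derivative of the square root of the density, and the other properties are standard. For (ii), the symmetrized Kullback–Leibler divergence for one observation is
$$\tfrac12\mathrm{Tr}\{A^{-1}(A-B)B^{-1}(A-B)\}\le\tfrac12\|A-B\|_F^2,$$
and Pinsker's inequality applies. Part (iii) follows from the variance formula of Hoeffding (1951). Part (iv) is the Hanson–Wright inequality (Rudelson and Vershynin, 2013). Part (v) is due to Hoffman and Wielandt (1953). $\square$
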